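# Closed forms for the limit cycle of a BIPF algorithm with an improper target

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the BIPF algorithm on $2\times2\times2$ tables with three equal marginal tables and an improper target, Asci and Piccioni expressed the limit cycle in law through the Gauss hypergeometric function. We determine how far such a formula can be extended. Consider positive, pairwise consistent marginal tables which admit no non-negative joint table. If their total mass exceeds 2 or equals 1, the densities describing the limit cycle solve a linear differential equation with polynomial coefficients in exactly two cases: the three tables are symmetric, or their inconsistency defect is an integer. For almost all inconsistent tables, and for all those with entries in $\frac12\mathbb Z$ outside these two cases, the densities solve no algebraic differential equation at all.

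*Keywords:* log-linear models, marginal problem, random continued fractions, D-finite functions, differential transcendence

*AMS Subject Classification:* 60J05, 65C40, 34M15, 33C05

## 1. INTRODUCTION

Bayesian Iterated Proportional Fitting (BIPF) is a Markov chain on contingency tables, proposed by Gelman et al. [8] and studied by Schafer [15]. For $2\times2\times2$ tables its parameters are three positive $2\times2$ tables $n_0,n_1,n_2$, attached to the pairs of variables $(1,2)$, $(2,3)$, $(3,1)$. The pairs are visited cyclically. At each visit the corresponding marginal of the current table is replaced by four independent Gamma variables with unit scale and with shapes read from $n_l$, while the conditionals of the remaining variable are kept. We denote by $M_m$ the table after $m$ such updates.

We label the entries by indices modulo 6:

$$n_0=\begin{pmatrix}a_0&b_3\\ b_0&a_3\end{pmatrix},\qquad n_1=\begin{pmatrix}a_4&b_1\\ b_4&a_1\end{pmatrix},\qquad n_2=\begin{pmatrix}a_2&b_5\\ b_2&a_5\end{pmatrix}.$$

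The tables are assumed *pairwise consistent*: the column sums of $n_l$ are the row sums of $n_{l+1}$, with $l$ taken modulo 3. This is equivalent to the existence of a number $\delta$, which we call the *defect*, such that

$$b_j=a_{j-1}+a_{j-2}+\delta\qquad\text{for all } j. \tag{1}$$

We put $c_j=a_j+b_j$. The total mass of each table is $N=c_j+c_{j+3}$.

When the tables have no non-negative joint table, the target of the algorithm is improper (Asci and Piccioni [2]). After relabelling the levels of the variables, this is the case $\delta>0$, which we assume throughout.

Asci and Piccioni [3] studied three equal tables, with diagonal entries $a,a'$ and off-diagonal entries $b$. They proved convergence to a limit cycle in law and identified the cycle explicitly. It is built from Gamma variables and from the density proportional to

$$x^{a-1}(1-x)^{b-1}\,{}_2F_1(a,b;a+a';x), \tag{2}$$

together with the one in which $a$ and $a'$ are exchanged. Formula (2) comes from a random continued fraction solved by Asci, Letac and Piccioni [1], following examples of Chamayou and Letac [6]. Letac and Piccioni [11] later obtained a five-parameter family of such beta-hypergeometric laws.

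These papers give sufficient conditions for an explicit law. They leave open the possibility that general marginal tables merely require higher special functions, such as ${}_pF_q$, Heun functions or Painlevé transcendents. The purpose of this paper is to rule this out.

For general tables the limit cycle is described by six densities $f_j$ on $(0,1)$. A function is *D-finite* if it solves a nonzero linear differential equation with polynomial coefficients. Our main result, Theorem 4.3, states that for $N>2$ or $N=1$ the density $f_j$ is D-finite if and only if $\delta$ is an integer or the three tables are symmetric matrices. In these cases an equation of order at most two suffices, so equations of higher order yield no further solvable case.

Theorem 5.3 excludes nonlinear algebraic differential equations as well. It applies to almost all parameters, and to all tables with entries in $\frac12\mathbb Z$ outside the two solvable cases.

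We know of no earlier impossibility result for these continued fractions. Analogous questions have been answered by other methods for reflected Brownian motion in a wedge [5], and for the rationality of invariant densities of continued fraction algorithms [12].

Section 2 describes the limit cycle, following the plan of [3]. Section 3 represents the $f_j$ as mixtures and derives the two solvable cases. The new results are the negative ones, in Sections 4 and 5. Section 6 applies the same method to the continued fraction of [1], and Section 7 gives an example and some consequences. Two proofs are deferred to the Appendices. We write $\mathbb N=\{0,1,2,\dots\}$ and $(x)_k=x(x+1)\cdots(x+k-1)$.

## 2. REDUCTION TO A CONTINUED FRACTION

Let $o_j$ be the cell $000$ for even $j$ and the cell $111$ for odd $j$. Name the other cells

$$(y_0,\dots,y_5)=(001,\ 011,\ 010,\ 110,\ 100,\ 101),$$

and put $A_j=\{y_j,o_j\}$ and $B_j=\{y_{j-2},y_{j-1}\}$. The update from $M_m$ to $M_{m+1}$ rescales the four blocks $A_j,B_j$ with $j\equiv m \pmod 3$. Their new masses are fresh independent variables $G_j\sim\mathrm{Gamma}(a_j,1)$ and $G'_j\sim\mathrm{Gamma}(b_j,1)$.

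The real tables $n$ with the prescribed marginals are given by

$$n(o_0)+n(o_1)=-\delta,\qquad n(y_j)=a_j-n(o_j). \tag{3}$$

Any two of them differ by a multiple of $\chi(i,j,k)=(-1)^{i+j+k}$. Hence none is non-negative exactly when some even cell and some odd cell have a negative sum. Adjacent cells have a positive sum, so these two cells are antipodal, and they can be relabelled $000$ and $111$. This justifies the normalization $\delta>0$.

For $j\equiv m\pmod 3$ set

$$X_{m,j}=\frac{M_m(y_{j-1})}{M_m(B_j)},\qquad U_{m,j}=\frac{M_m(o_j)}{M_m(A_j)}.$$

Then

$$X_{m+1,j+1}=\frac{G_j(1-U_{m,j})}{G_j(1-U_{m,j})+G'_jX_{m,j}}. \tag{4}$$

Setting $U_{m,j}=0$ gives the *reduced dynamics* $x\mapsto 1/(1+xG'_j/G_j)$. It acts on densities through $K_{a_j,b_j}$, where

$$K_{a,b}f(z)=\frac{z^{a-1}(1-z)^{b-1}}{\mathrm B(a,b)}\int_0^1\frac{x^af(x)\,dx}{(1-z+xz)^{a+b}}. \tag{5}$$

From any $x\in(0,1)$ the next state is at least $G_j/(G_j+G'_j)$, so it exceeds $1/2$ with probability bounded away from zero. From $x\ge 1/2$ the transition density is at least $2^{-a_j}$ times the $\mathrm{Beta}(a_j,b_j)$ density. Thus Doeblin's condition holds in two steps. It follows that there is a unique six-periodic sequence of probability densities with

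$$f_{j+1}=K_{a_j,b_j}f_j, \tag{6}$$

and that it attracts the reduced dynamics in total variation, uniformly in the starting point. By (5) the $f_j$ are analytic on $(0,1)$.

**Proposition 2.1.** Let $\delta>0$ and let $M_0$ be any positive table. As $m\to\infty$ in a fixed class modulo 3, $M_{m+1}$ converges in law to the table with entries

$$M(o_j)=0,\qquad M(y_j)=G_j,\qquad M(y_{j-1})=G'_jX_j,\qquad M(y_{j-2})=G'_j(1-X_j).$$

Here $j$ runs over the two indices congruent to $m$ modulo 3, $X_j$ has density $f_j$, and the six variables are independent.

*Proof.* See Appendix A. □

## 3. THE DUAL DYNAMICS

Put

$$\alpha_j=a_{j-2}+\delta,\qquad s_j=a_j+a_{j-1},$$

so that $\alpha_j+s_j=c_j$. By (1), the three tables are symmetric if and only if $s_j=s_{j+3}$ for all $j$. For $t\in[0,1]$ define

$$p_{j,t}(x)=x^{a_{j-1}-1}(1-x)^{a_{j-2}-1}(1-x+tx)^{\delta}.$$

**Lemma 3.1.** Let $V$ have density proportional to $v^{s_j-1}(1+v)^{-c_j}$ on $(0,\infty)$, and let $\tau=1/(1+tV)$. Then

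$$K_{a_j,b_j}\,p_{j,t}=\frac{\mathrm B(\alpha_j,s_j)}{\mathrm B(a_j,b_j)}\ \mathrm E\big[\tau^{-\delta}p_{j+1,\tau}\big]. \tag{7}$$

*Proof.* In (5) substitute $x/(1-x)=(1-z)v$. The powers of $1+(1-z)v$ cancel because $c_j=s_j+a_{j-2}+\delta$, and the integral becomes

$$(1-z)^{s_j-c_j}\int_0^\infty v^{s_j-1}(1+v)^{-c_j}\big(1+tv(1-z)\big)^\delta dv.$$

Now $b_j+s_j-c_j=a_{j-1}$. Moreover $1+tv(1-z)=\tau^{-1}(1-z+\tau z)$ for $\tau=1/(1+tv)$. □

**Proposition 3.2.** There are finite positive measures $\sigma_j$ on $[0,1]$ such that

$$f_j=\int p_{j,t}\,\sigma_j(dt). \tag{8}$$

If $\delta\notin\mathbb N$, they are unique and have densities $g_j$ which satisfy, for some constants $C_j>0$,

$$g_{j+1}(z)=C_j\,z^{-\delta}K_{\alpha_j,s_j}g_j(z). \tag{9}$$

*Proof.* Since $\alpha_j>\delta$, we have $\mathrm E\tau^{-\delta}\le \mathrm E(1+V)^\delta<\infty$. By Lemma 3.1, the reduced dynamics therefore maps mixtures of the form (8) to such mixtures. Starting from one of them, we obtain probability densities of the form (8) which converge to $f_j$ in $L^1$. Their mixing measures have bounded mass, because $p_{j,t}\ge p_{j,0}$. Any weak limit point satisfies (8).

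For $|x|<1$,

$$\int(1-x+tx)^\delta\sigma_j(dt)=\sum_k\binom{\delta}{k}(-x)^k\int(1-t)^k\sigma_j(dt).$$

If $\delta\notin\mathbb N$, no binomial coefficient vanishes, so $\sigma_j$ is unique. Consequently $\sigma_{j+1}$ is the measure obtained by integrating (7) against $\sigma_j$. As $\tau>0$, none of these measures charges $0$. For $t>0$ the law of $\tau$ is the transition law of $K_{\alpha_j,s_j}$ from $t$, which gives (9). □

**Corollary 3.3.**

(i) If $\delta\in\mathbb N$, then $f_j$ is a mixture of the densities $\mathrm{Beta}(a_{j-1}+k,\,a_{j-2}+\delta-k)$, $0\le k\le\delta$.

(ii) If the three tables are symmetric, then $f_j(x)$ is proportional to

$$x^{a_{j-1}-1}(1-x)^{a_{j-2}-1}\,{}_2F_1(-\delta,a_{j-4};s_j;x).$$

In both cases $f_j$ solves a linear differential equation of order at most two with polynomial coefficients.

*Proof.* For (i), expand $((1-x)+tx)^\delta$ in (8). Then $f_j'/f_j$ is rational.

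For (ii), let $q_j(t)=t^{a_{j-3}-1}(1-t)^{a_{j-4}-1}$. Symmetry gives $\alpha_j+a_{j-3}+a_{j-4}=c_j$, so the integral in $K_{\alpha_j,s_j}q_j$ is a constant multiple of $(1-z)^{-a_{j-4}}$. Hence $z^{-\delta}K_{\alpha_j,s_j}q_j$ is proportional to $q_{j+1}$. By Lemma 3.1 the normalized mixtures $\int p_{j,t}\,q_j(t)\,dt$ satisfy (6). Euler's integral for ${}_2F_1$ evaluates them. □

The laws in (ii) belong to the family of [11]. For equal tables, Euler's transformation turns them into (2).

## 4. LINEAR DIFFERENTIAL EQUATIONS

A linear differential equation has finitely many local exponents at each point. We shall show that (9) carries exponents around the points $0,1,\infty$, shifting them by $2-N$ every six steps. Outside the solvable cases this produces infinitely many of them.

By an *operator* we mean a nonzero linear differential operator with rational coefficients. At $p=0,1,\infty$ we use the coordinate $\zeta=x,\ x-1,\ 1/x$, respectively, and we put $\theta=\zeta\,d/d\zeta$. Every operator has an expansion

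$$L=\sum_{k\ge k_0}\zeta^kP_k(\theta),$$

with polynomials $P_k$ and $P_{k_0}\ne0$. Its *exponents* at $p$ are the roots of $P_{k_0}$.

For an analytic function $F$, let $\mathcal E_p(F)$ be the set of complex numbers which are exponents at $p$ of *every* operator annihilating $F$. This set is finite if $F$ is D-finite, and equals $\mathbb C$ otherwise. It is unchanged by analytic continuation, and it is carried along by Möbius changes of variable. Multiplying $F$ by $x^\mu(1-x)^\nu$ translates $\mathcal E_0,\mathcal E_1,\mathcal E_\infty$ by $\mu,\ \nu,\ -\mu-\nu$, respectively. Furthermore,

$$F\sim C\zeta^e\ \text{ as }\zeta\downarrow0,\quad C\neq0\qquad\Longrightarrow\qquad e\in\mathcal E_p(F). \tag{10}$$

Indeed, as $\lambda\downarrow 0$ the functions $\lambda^{-e}F(\lambda\zeta)$ converge to $C\zeta^e$ locally uniformly, hence as distributions. If $LF=0$, they are annihilated by $\sum\lambda^{k-k_0}\zeta^kP_k(\theta)$, and in the limit $P_{k_0}(e)=0$.

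For an integrable analytic function $u$ on $(0,1)$, define the Euler transform

$$I_cu(w)=\int_0^1u(t)(t-w)^{-c}\,dt,\qquad w<0.$$

Its effect on exponents is classical, and underlies the middle convolution of Katz [10] and the operator calculus of Oshima [13]. We need a version which makes no irreducibility or genericity assumption.

**Lemma 4.1.** Let $c$ be real with $-c\notin\mathbb N$, and let $v=I_cu$.

(a) If $v$ is D-finite, so is $u$.

(b) If $p\in\{0,1\}$, $e\in\mathcal E_p(u)$ and $e\notin\mathbb N$, then $e+1-c\in\mathcal E_p(v)$.

(c) If $e\in\mathcal E_\infty(u)$ and $e+c-2\notin\mathbb N$, then $e+c-1\in\mathcal E_\infty(v)$.

*Proof.* The transform $I_c$ is defined on all distributions supported by $[0,1]$. It is injective there, because the coefficients of its expansion at infinity are the moments multiplied by $(c)_n/n!\neq0$.

Fix $p\in\{0,1\}$, with its $\zeta$ and $\theta$, and let $\partial$ denote differentiation. Integration by parts gives

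$$\partial I_c=I_c\partial,\qquad \theta I_c=I_c(\theta+1-c). \tag{11}$$

If $v$ is not D-finite there is nothing to prove. Otherwise let $L$ be any operator annihilating $v$. Multiplication on the left by a nonzero rational function does not change exponents, so we may assume

$$L=\sum_{k=0}^d\zeta^kP_k(\theta),\qquad P_0\ne0,\quad P_d\ne0.$$

The exponents of $L$ at $p$ are the roots of $P_0$. Those at $\infty$ are the numbers $e$ with $P_d(-e)=0$.

Since $\partial^k\zeta^k=(\theta+1)_k$, we have $\partial^dL=\sum_k\partial^{d-k}(\theta+1)_kP_k(\theta)$. Apply (11) and injectivity, and then multiply by $\zeta^d$. This shows that $u$ is annihilated by

$$L'=\sum_{k=0}^d\zeta^k\,(\theta-d+k+1)_{d-k}\,(\theta+2-c)_k\,P_k(\theta+1-c),$$

which proves (a).

An exponent $e$ of $L'$ at $p$ satisfies $(e-d+1)_d\,P_0(e+1-c)=0$. An exponent at $\infty$ satisfies $(2-c-e)_d\,P_d(1-c-e)=0$. Under the hypotheses of (b) and (c), respectively, the first factor is nonzero. Since $L$ was arbitrary, both statements follow. □

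We state the next proposition for general parameters, in view of Section 6.

**Proposition 4.2.** Let $\delta\ge0$, $\alpha_j>\delta$, $s_j>0$ and $c_j=\alpha_j+s_j$. Let $(g_j)_{j\in\mathbb Z}$ be positive integrable functions satisfying (9). Then

$$\begin{aligned}
&e\in\mathcal E_0(g_j),&& e+\alpha_j\notin\mathbb N&&\Longrightarrow&& e\in\mathcal E_1(g_{j+1}),\\
&e\in\mathcal E_1(g_j),&& e\notin\mathbb N&&\Longrightarrow&& e+3+\delta-c_j\in\mathcal E_\infty(g_{j+1}),\\
&e\in\mathcal E_\infty(g_j),&& e+s_j-2\notin\mathbb N&&\Longrightarrow&& e-2-\delta\in\mathcal E_0(g_{j+1}).
\end{aligned}\tag{12}$$

Moreover, if $\kappa=\alpha_0-\delta$ satisfies $\kappa<\min(s_1,c_2)$, then

$$\kappa-c_2+2+\delta\in\mathcal E_\infty(g_3). \tag{13}$$

*Proof.* Put $u_j(t)=t^{\alpha_j}g_j(t)$ and $v_j=I_{c_j}u_j$. Below, $C$ denotes various nonzero constants. Equation (9) reads

$$g_{j+1}(z)=C\,z^{-s_j-\delta-1}(1-z)^{s_j-1}\,v_j(1-1/z). \tag{14}$$

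The points $w=0,1,\infty$ correspond to $z=1,\infty,0$. There the factor in front of $v_j$ has exponents $s_j-1$, $2+\delta$ and $-s_j-\delta-1$. Thus (12) follows from Lemma 4.1.

For (13) we use an elementary fact. If $u$ is integrable and $u(t)\sim t^{\nu-1}$ as $t\downarrow0$, with $0<\nu<c$, then

$$\int_0^1u(t)(t+r)^{-c}dt\sim \mathrm B(\nu,c-\nu)\,r^{\nu-c},\qquad r\downarrow0. \tag{15}$$

By (9) and (5), $g_1(t)\sim Ct^{\kappa-1}$ as $t\downarrow0$. Since $\kappa<s_1$, formula (15) gives $v_1(-r)\sim Cr^{\kappa-s_1}$. By (14), $g_2(z)\sim C(1-z)^{\kappa-1}$ as $z\uparrow1$.

Now continue $v_2$ through the upper half-plane to $w>1$, where it equals $C\int_0^1u_2(t)(w-t)^{-c_2}dt$. Since $\kappa<c_2$, formula (15) shows that this is asymptotic to $C(w-1)^{\kappa-c_2}$ as $w\downarrow1$. Then (10) and (14) give (13). □

We can now prove the main result.

**Theorem 4.3.** Let $\delta>0$, and assume one of the following:

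(A) $N>2$;

(B) $N=1$;

(C) $1,a_0,\dots,a_5,\delta$ are linearly independent over $\mathbb Q$.

Then, for each $j$, the density $f_j$ is D-finite if and only if $\delta$ is an integer or the three tables are symmetric.

*Proof.* Sufficiency is Corollary 3.3. Suppose then that $\delta\notin\mathbb N$ and that the tables are not all symmetric. By (8),

$$f_j(x)=x^{a_{j-1}+\delta-1}(1-x)^{a_{j-2}-1}\,(I_{-\delta}\,g_j)(1-1/x).$$

By Lemma 4.1(a), it suffices to show that no $g_j$ is D-finite.

*Step 1.* We claim that, after a shift of the indices,

$$s_1>s_4\qquad\text{and}\qquad c_3\ge N/2. \tag{16}$$

Put $d_j=c_j-N/2$. Then $d_{j+3}=-d_j$ and $d_{j-1}-d_{j+1}=s_{j-2}-s_{j+1}$. So we need an index $j$ with $d_j\ge0$ and $d_{j-1}>d_{j+1}$.

Suppose there is none. Then $d_j\ge0$ implies $d_{j+1}\ge d_{j-1}$. Replacing $j$ by $j+3$, we see that $d_j\le0$ implies $d_{j+1}\le d_{j-1}$. The six numbers $d_j(d_{j+1}-d_{j-1})$ are therefore non-negative. Their sum is zero, so they all vanish. Hence $d_{j+1}=d_{j-1}$ when $d_j\ne0$, and the two implications give the same equality when $d_j=0$. This makes the tables symmetric, a contradiction.

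*Step 2.* Here $\kappa=a_4$, and $a_4<s_4<s_1<c_2$. Thus (13) applies and gives the first row of the following table.

| $j$ | $p$ | element of $\mathcal E_p(g_j)$ | number which (12) requires to lie outside $\mathbb N$ |
|---|---|---|---|
| 3 | $\infty$ | $a_4-c_2+2+\delta$ | $-(s_1-s_4)$ |
| 4 | $0$ | $a_4-c_2$ | $-(s_1-a_4)$ |
| 5 | $1$ | $a_4-c_2$ | $-(c_2-a_4)$ |
| 0 | $\infty$ | $a_4-N+3+\delta$ | $1-c_3$ |
| 1 | $0$ | $a_4-N+1$ | $1-(c_3+a_0)$ |
| 2 | $1$ | $a_4-N+1$ | $1-(c_3+b_1)$ |

If its last entry is not in $\mathbb N$, each row implies the next one by (12). The sixth row implies the first, with $2-N$ added to the exponent. After $k$ complete turns, $k(2-N)$ has been added to every entry of the last two columns.

*Step 3.* We check that the process never stops.

Under (A), inequality (16) gives $c_3>1$. All entries of the last column are then negative, and they decrease at each turn.

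For the other two cases, observe that the six numbers

$$s_1-s_4,\quad s_1-a_4,\quad c_2-a_4,\quad c_3,\quad c_3+a_0=N-b_0,\quad c_3+b_1=N-a_4$$

lie in $(0,N)$. It suffices to show that $\omega+kN\notin\mathbb Z$ for each such number $\omega$ and each $k\in\mathbb N$. Under (B) this is clear. Under (C), $\omega+kN$ is a nonzero integer combination of $a_0,\dots,a_5,\delta$, hence irrational.

In all three cases $N\neq2$. For each $j$, one of the sets $\mathcal E_p(g_j)$ therefore contains an infinite arithmetic progression, and $g_j$ is not D-finite. □

## 5. NONLINEAR DIFFERENTIAL EQUATIONS

A function $F$ is *differentially algebraic* if $Q(x,F,F',\dots,F^{(r)})=0$ for some nonzero complex polynomial $Q$. This class contains the D-finite, elliptic and Painlevé functions, and it is closed under arithmetic operations, composition, inversion and taking primitives. To exclude it, we study the analytic continuation of $f_j$.

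Let $\widetilde S$ be the universal covering of $S=\mathbb C\setminus\{0,1\}$. For $p=0,1,\infty$ let $D_p=\{0<|\zeta|<1\}$. Let $\Lambda$ be an additive group with $\mathbb Z\subset\Lambda\subset\mathbb R$. We call a holomorphic function on $\widetilde S$ *$\Lambda$-regular* if, on every connected component of the preimage of every $D_p$, it is a finite sum of terms

$$\zeta^e(\log\zeta)^kh(\zeta),\qquad e\in\Lambda,\quad k\in\mathbb N, \tag{17}$$

with $h$ holomorphic in the unit disc. The exponents and the number of terms may depend on the component.

**Proposition 5.1.** Let $(a_j,b_j)$ be any periodic sequence of positive elements of $\Lambda$, and let $(f_j)$ be a periodic sequence of densities satisfying (6). Then each $f_j$ extends to a $\Lambda$-regular function on $\widetilde S$.

*Proof.* See Appendix B. □

The next proof borrows the dimension argument used for groups generated by connected algebraic subgroups (Borel [4], Section 2).

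**Proposition 5.2.** Suppose that $\Lambda\cap\mathbb Q\subset\frac12\mathbb Z$. Then every differentially algebraic $\Lambda$-regular function $F$ is D-finite.

*Proof.* The covering group $\Pi$ is generated by loops $\rho_0,\rho_1,\rho_\infty$ around the three points, with product $1$. Let $\mathcal O$ be the orbit of $F$ under $\Pi$, and let $\mathcal V$ be its linear span. Let $\mathcal T$ be the set of conjugates of the elements $\rho_p^{\pm2}$. It generates a normal subgroup $\Pi'$ of index 4, because

$$\Pi/\Pi'=\langle\rho_0,\rho_1\mid\rho_0^2=\rho_1^2=(\rho_0\rho_1)^2=1\rangle.$$

*Step 1.* Let $T\in\mathcal T$. By (17), every finite-dimensional subspace of $\mathcal V$ lies in a finite-dimensional $T$-invariant subspace $W$, on which the eigenvalues of $T$ belong to $\exp(4\pi i\Lambda)$. By hypothesis this group is torsion-free. Hence the powers of the semisimple part of $T$ are Zariski dense in a torus. The powers of the unipotent part also have connected Zariski closure. Therefore the Zariski closure $\mathcal G$ of $\{T^k:k\in\mathbb Z\}$ in $GL(W)$ is connected.

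*Step 2.* Call $Z$ *admissible* if it is an irreducible closed subvariety of a finite-dimensional subspace of $\mathcal V$, it contains $F$, and $Z\cap\mathcal O$ is Zariski dense in $Z$. For example, $\{F\}$ is admissible. All elements of $\mathcal O$ satisfy the equation $Q=0$ of $F$. This is a closed condition, so all elements of $Z$ satisfy it too.

We claim that $\dim Z\le r$. Otherwise choose $r+1$ linearly independent tangent vectors at a smooth point $\varphi_0$ of $Z$. They are holomorphic functions on $\widetilde S$, so their Wronskian is nonzero at some point $x_0$. The map

$$(x,\varphi)\mapsto\big(x,\varphi(x),\dots,\varphi^{(r)}(x)\big)$$

from $\widetilde S\times Z$ to $\mathbb C^{r+2}$ is then a submersion at $(x_0,\varphi_0)$. So $Q$ vanishes on an open set, which is impossible.

*Step 3.* Take an admissible $Z$ of maximal dimension. For $T\in\mathcal T$, choose $W\supset Z$ and $\mathcal G$ as in Step 1. The closure of $\mathcal GZ$ is irreducible and contains $Z$. The points $T^k\varphi$ with $\varphi\in Z\cap\mathcal O$ are dense in it, so it is admissible. By maximality it equals $Z$. Thus $Z$ is invariant under $\Pi'$, and $\Pi'F$ spans a finite-dimensional space. Since $\Pi'$ has finite index, $\mathcal V$ is finite-dimensional.

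*Step 4.* We conclude by Riemann's classical argument. The monic linear equation with solution space $\mathcal V$ has coefficients which are quotients of determinants formed from the derivatives of a basis. Each element of $\Pi$ multiplies all these determinants by the same constant, so the coefficients are single-valued and meromorphic on $S$. By (17), each determinant has the form $\zeta^eh(\zeta)$ near $p$, with $h$ holomorphic and $e$ in a common class modulo $\mathbb Z$. The coefficients are therefore meromorphic on the sphere, hence rational. □

**Theorem 5.3.** Suppose that $\delta>0$ is not an integer, that the tables are not all symmetric, and that one of (A), (B), (C) holds. Suppose also that the group $\Lambda$ generated by $1,a_0,\dots,a_5,\delta$ satisfies $\Lambda\cap\mathbb Q\subset\frac12\mathbb Z$. Then no $f_j$ is differentially algebraic. In particular:

(i) for Lebesgue almost every $(a_0,\dots,a_5,\delta)\in(0,\infty)^7$, no $f_j$ is differentially algebraic;

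(ii) if $\delta>0$ and all entries of the tables lie in $\frac12\mathbb Z$, then $f_j$ is differentially algebraic if and only if $\delta$ is an integer or the three tables are symmetric.

*Proof.* The first assertion follows from Theorem 4.3 and Propositions 5.1 and 5.2. Condition (C) holds almost everywhere and implies the remaining hypotheses, which gives (i). In (ii) we have $\Lambda\subset\frac12\mathbb Z$ and $N=\sum_ja_j+2\delta\ge4$, so (A) holds. The converse in (ii) is Corollary 3.3. □

## 6. COMPARISON WITH THE CONTINUED FRACTION OF PERIOD TWO

The continued fraction solved in [1] and used in [3] is (6) with period two and $b_0=b_1$. The equality of these two parameters is also essential. In this section we drop condition (1). The existence and uniqueness of the $f_j$ did not depend on it.

**Theorem 6.1.** Let the positive parameters $(a_j,b_j)$ have period two, with $b_0>b_1>\max(a_0,1)$. Then neither density in (6) is D-finite. If the group generated by $1,a_0,a_1,b_0,b_1$ meets $\mathbb Q$ within $\frac12\mathbb Z$, neither is differentially algebraic.

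*Proof.* Apply Proposition 4.2 with $\delta=0$, $\alpha_j=a_j$, $s_j=b_j$ and $g_j=f_j$. By (13), $2-b_0\in\mathcal E_\infty(f_3)$. In the next six applications of (12), the numbers required to lie outside $\mathbb N$ are

$$b_1-b_0,\quad a_0-b_0,\quad -b_0,\quad 1-c_1,\quad 1-b_0-b_1,\quad 1-b_0-c_1.$$

They are all negative. Each turn of six steps adds $2-c_0-c_1<0$ to them and to the exponents. As in Theorem 4.3, neither density is D-finite. Propositions 5.1 and 5.2 give the last assertion. □

## 7. PRACTICAL IMPLICATIONS

A single observation can destroy the closed form. Take the tables of the Einstein–Podolsky–Rosen example in [3], with diagonal entries $1/8$ and off-diagonal entries $3/8$, and give them prior weight $N=4$. The limit cycle is then described by (2). One observation in the cell $001$ adds its marginals to the tables, which become

$$n_0=\frac12\begin{pmatrix}3&3\\3&1\end{pmatrix},\qquad n_1=\frac12\begin{pmatrix}1&5\\3&1\end{pmatrix},\qquad n_2=\frac12\begin{pmatrix}1&3\\5&1\end{pmatrix}.$$

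The defect is still $1/2$, and the algorithm still converges to a limit cycle in law. By Theorem 5.3(ii), none of its six densities satisfies an algebraic differential equation.

Solvability also depends arithmetically on the prior weight. Take probability tables with defect $\delta_0>0$, not all symmetric, and multiply them by $N>2$. The limit densities are then D-finite exactly when $N\delta_0$ is an integer. The deterministic IPF has no such feature: its reduced dynamics is a composition of Möbius maps, whose fixed point always solves a quadratic equation.

Moment recursions are excluded as well. The limiting entry $G'_jX_j$ has moments $(b_j)_k\,\mathrm EX_j^k$. If these satisfied a linear recurrence with polynomial coefficients, so would $\mathrm EX_j^k$. Then $I_1f_j(w)=-\sum_k \mathrm EX_j^k\,w^{-k-1}$ would be D-finite, and so would $f_j$, by Lemma 4.1(a). Under (A), (B) or (C), this can happen only in the two cases of Corollary 3.3.

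Two ranges are not covered. Theorem 4.3 omits a Lebesgue null set of parameters with $N\le2$ and $N\ne1$. Theorem 5.3 also omits the parameters for which $\Lambda$ contains a rational number outside $\frac12\mathbb Z$.

## A. PROOF OF PROPOSITION 2.1

As in [3], we first use an infinite invariant measure to show that two cells vanish. We treat the updates as orthogonal projections, a viewpoint discussed in [7].

Let $W_l\subset\mathbb R^8$ consist of the functions constant on the four blocks of update $l$. Then $W_0+W_1+W_2=\chi^\perp$, so $\log M_m$ stays in the hyperplane $H=\log M_0+\chi^\perp$. For $n$ as in (3), let $\pi$ be the measure on $H$ whose Lebesgue density at $\log M$ is

$$\prod_xM(x)^{n(x)}e^{-M(x)}. \tag{18}$$

A different choice of $n$ multiplies $\pi$ by a constant. The measure is infinite, since (18) increases when $M(o_0)$ and $M(o_1)$ are multiplied by a common factor less than 1.

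On a coset of $W_l$, the density is proportional to $\prod_BM(B)^{n(B)}e^{-M(B)}$ in the coordinates $\log M(B)$, where $B$ runs over the four blocks. So update $l$ samples $\pi$ conditionally on the coset. Its transition operator $P_l$ is therefore the orthogonal projection of $L^2(\pi)$ onto the $W_l$-invariant functions.

By Halperin's theorem [9], the powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges. Here a function in the intersection is constant, hence zero because $\pi$ is infinite. Thus $(P_0P_1P_2)^k\to0$ strongly.

The first three increments of $\log M_m$ have a joint density on $W_0\times W_1\times W_2$, so $\log M_3$ has a density with respect to $\pi$. Approximating it in $L^1(\pi)$ by functions in $L^2(\pi)$, we obtain

$$\pi(D)<\infty\quad\Longrightarrow\quad \mathrm P(\log M_m\in D)\to0 .$$

Take $D=\{M(o_j)\ge\eta M(y_j)\}$ with $\eta>0$. Choose $0<\varepsilon<\min_i a_i$ and $n(o_{j+1})=\varepsilon$. On $D$, the density (18) is at most a constant times its product with $(M(o_j)/M(y_j))^{\delta+2\varepsilon}$. All eight exponents of this product are positive, so it decays exponentially in $\|\log M\|$. Hence $\pi(D)<\infty$, and $U_{m,j}\to0$ in probability.

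By (4),

$$\operatorname{logit}X_{m+1,j+1}=\log(G_j/G'_j)-\log X_{m,j}+\log(1-U_{m,j}),$$

and $\log x$ is a 1-Lipschitz function of $\operatorname{logit}x$. Fix $k$, and run the reduced dynamics from time $m-k$ with the same inputs. At time $m$ its logits differ from the true ones by at most a sum of $k$ terms $|\log(1-U)|$. This sum tends to zero in probability as $m\to\infty$.

The two reduced chains have independent inputs. As $k\to\infty$, their joint law approaches $f_j\otimes f_{j+3}$ uniformly in the starting point. So $(X_{m,j},X_{m,j+3})$ converges in law to $f_j\otimes f_{j+3}$. One more update gives the stated limit. □

## B. PROOF OF PROPOSITION 5.1

Put $u(x)=x^{a_j}f_j(x)$, $c=a_j+b_j$ and $v=I_cu$. As in (14),

$$f_{j+1}(z)=C\,z^{-b_j-1}(1-z)^{b_j-1}v(1-1/z). \tag{19}$$

The map $z\mapsto1-1/z$ is an automorphism of $S$. It preserves both half-planes and sends $(0,1)$ onto $(-\infty,0)$.

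The surface $\widetilde S$ consists of copies of the upper and lower half-planes, which we call *sheets*. They are glued as a tree along lifts of the three real intervals. Fix a lift of $(0,1)$. Let $\Omega_0$ be its union with the two adjacent sheets. Let $\Omega_n$ be obtained from $\Omega_{n-1}$ by adding the adjacent sheets and the intervals joining them to $\Omega_{n-1}$.

**Lemma B.1.** Each $f_j$ extends holomorphically to $\widetilde S$.

*Proof.* By (19), all the $f_j$ are holomorphic on $\Omega_0$. Suppose that they are holomorphic on $\Omega_{n-1}$. The sheets are simply connected and form a tree, so it suffices to continue $v$ along smooth paths $w(t)$, $0\le t\le1$, which start in a half-plane adjacent to $(-\infty,0)$ and cross the real axis $n$ times, vertically.

Choose $\eta>0$ so small that the path stays at distance more than $2\eta$ from $0$ and $1$, and meets the strip $|\operatorname{Im}w|\le\eta$ only in $n$ monotone vertical passages. We move the contour by a flow, as is done for convolutions in resurgence theory [14]. Let $\psi\ge0$ be smooth, supported in the disc of radius $\eta$, with $\psi(0)=1$. Let $\Phi_t$ be the flow of the vector field

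$$x\mapsto w'(t)\,\psi(x-w(t)).$$

It is the identity near $0$ and $1$, and it maps $w(0)$ to $w(t)$. Hence the contour $\Gamma_t=\Phi_t([0,1])$ avoids $w(t)$ and meets $0$ and $1$ only at its ends.

Lift the trajectories of the points of $(0,1)$ to $\widetilde S$. Outside the passages the field vanishes on the real axis, so no trajectory reaches or leaves it. During a passage every trajectory moves vertically and monotonically. A trajectory therefore stays in $\Omega_0$ during the first passage and advances by at most one sheet in each later one. So the lifted contours lie in $\Omega_{n-1}$.

By Cauchy's theorem, the germs at $w(t)$ of

$$\int_{\Gamma_t}u(x)(x-w)^{-c}dx \tag{20}$$

continue $v$ along the path. By (19), all the $f_j$ are holomorphic on $\Omega_n$. □

**Lemma B.2.** Let $u$ be a finite sum of terms (17) at $0$, and let $c\in\Lambda$. Let $\gamma$ be a smooth path from $x_0$ to $x_1$ in $D_0$. We also allow $x_0=0$, provided that $\gamma$ starts along a segment on which $u$ is integrable. Let $w_0\ne0$ lie off $\gamma$, with $|w_0|<|x_i|$ for each nonzero endpoint. Then the germ at $w_0$ of

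$$J(w)=\int_\gamma u(x)(x-w)^{-c}dx$$

is a finite sum of terms (17), with coefficients $h$ holomorphic in a disc centred at $0$ and containing $w_0$.

*Proof.* Group the terms of $u$ so that the pairs $(e\bmod1,k)$ are distinct and $h(0)\ne0$. If $x_0=0$, integrability then forces every $e>-1$. We may therefore treat a single term, with $h(x)=\sum_lh_lx^l$.

Put $w=\lambda w_0$. For $\lambda$ near 1, deforming $\gamma$ into $\lambda\gamma$ gives

$$J(w)=\lambda^{1-c}\int_\gamma u(\lambda x)(x-w_0)^{-c}dx+J_0-J_1,\qquad J_i=\int_{x_i}^{\lambda x_i}u(x)(x-w)^{-c}dx,$$

where $J_0=0$ if $x_0=0$. Expanding $(\log\lambda+\log x)^k$ shows that the first term has the required form.

In $J_i$, expand $(x-w)^{-c}$ in powers of $w/x$. A primitive of $x^{\nu-1}(\log x)^k$ is $x^\nu R_\nu(\log x)$, where the polynomials $R_\nu$ have degree at most $k+1$ and bounded coefficients for $\nu\in e-c+\mathbb Z$. Up to a constant factor,

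$$J_i=\sum_{n,l\ge0}\frac{(c)_n}{n!}\Big(\frac{w_0}{x_i}\Big)^nh_lx_i^l\Big[\lambda^{e+1-c+l}R_\nu(\log x_i+\log\lambda)-\lambda^nR_\nu(\log x_i)\Big],$$

with $\nu=e+1-c+l-n$. Since $|w_0|<|x_i|<1$, the resulting power series in $\lambda$ have radius of convergence greater than 1. □

It remains to obtain the expansions (17) at the three corners of every sheet. It is enough to do so for small $|\zeta|$. Indeed, a polynomial in the local monodromy then annihilates the function on the whole component above $D_p$, so the coefficients $h$ extend to the unit disc.

We argue by induction on $n$. Suppose that the expansions hold on the sheets of $\Omega_{n-1}$, for all $j$. Consider a corner $p$ of a sheet of $v$ reached by $n$ crossings. Choose the path so that it ends at a point $w_0$ with $|\zeta(w_0)|<1/4$, and use (20) with $t=1$. Cut $\Gamma_1$ into finitely many arcs, each contained either in $\{|\zeta|>1/4\}$ or in $\{|\zeta|<3/4\}$, with every cut point in both sets.

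Let $p=0$ or $p=1$. An arc of the first kind contributes a function holomorphic for $|\zeta|<1/4$. An arc of the second kind lifts to a component above $D_p$ which meets a sheet of $\Omega_{n-1}$. On that component $u$ is a sum of terms (17), so Lemma B.2 applies.

For $p=\infty$ the argument is the same after the substitution $x=1/x'$, $w=1/w'$. It turns $(x-w)^{-c}dx$ into a constant times $(w')^{c}(x')^{c-2}(x'-w')^{-c}dx'$. By (19), the expansions hold on the sheets of $\Omega_n$.

To start the induction, apply the same argument to the contour $[0,1]$, taking the corners in the order $w=\infty,0,1$. The corner $w=\infty$ involves no arc of the second kind, and gives the expansion of every $f_j$ at $0$. The corner $w=0$ uses only this expansion, and gives the one at $1$. The corner $w=1$ uses only the latter, and gives the one at $\infty$. □
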